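# Evolutionary Prediction Games With Finite Data: A Littlestone Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor that is retrained on its own users exerts selection on them: groups that are served well grow, and then weigh more in the next training set. Saig and Rosenfeld showed that with unlimited data this loop is a potential game which promotes competitive exclusion. They also gave two-group examples in which practical algorithms behave differently. We determine exactly when a better algorithm can close this gap. The answer is given by the Littlestone dimension, the parameter that governs online and private learning.

If the dimension is finite, there is an accurate learner with a fixed sample size under which every trajectory of every population converges. With a random sample size of finite mean, competitive exclusion is recovered as well. If the dimension is infinite, as it is for thresholds and halfspaces, neither guarantee is attainable. In that case *every* fixed-sample learner that beats random guessing reproduces *every* matrix game, to any precision and on almost noiseless data. In particular, it sustains stable coexistence of any number of groups in some populations, and never settles in others.

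## 1 Introduction

A prediction service usually learns from the people who choose to use it, and that choice depends on how well the service predicts for them. Each deployment therefore changes the data for the next one. An operator would like to know, before deploying an algorithm, whether this process will come to rest and who will remain when it does.

Saig and Rosenfeld [19] made these questions precise by treating a group's accuracy as its evolutionary fitness. Their central theorem concerns an oracle that maximizes accuracy on the true distribution. The oracle induces a game with a convex potential, so the population climbs a fixed landscape and coexistence is unstable. They then showed by example that surrogate losses, interpolation and finite samples can each change this picture.

The examples leave the nature of the gap open. It could reflect defects of particular algorithms, which a careful designer might remove. It could also be a price of learning from samples at all. Nor do the examples show how wide the gap is, since they involve only two groups, and two groups cannot cycle.

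**Contributions.** We answer both questions for binary classification, for every hypothesis class (Theorem 1).

- When the Littlestone dimension is finite, the gap can be closed. We construct agnostic learners whose games are *exact* potential games for all populations at once (Theorem 2). They know neither the groups nor the dynamics.
- When the dimension is infinite, the gap is unavoidable and very wide. Every nontrivial fixed-sample learner reproduces all matrix games (Theorem 3). Stable coexistence remains unavoidable if the sample size is randomized (Theorem 4).

The first direction rests on a way of identifying hypotheses with signed probabilities. The second rests on the fact that a learner for thresholds must react to *where* uninformative examples lie, although the oracle can ignore them.

### 1.1 Related Work

**Evolutionary game theory.** We use the model of [19] and standard facts about population games [11, 20]. Smale [21] showed that competing species can exhibit arbitrary dynamics when the interactions may be designed freely. Here all interactions pass through a learning algorithm that is fixed in advance, and only the data may be chosen.

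**Performativity and retention.** Retraining converges when the population reacts weakly and the loss is well conditioned [16, 4]. Outside this regime, stable points can be hard to compute [2] and learning dynamics can be chaotic [17]. Farina and Perdomo [8] show that the uniform mixture of the iterates of a no-regret algorithm is approximately performatively stable. That guarantee concerns a time average, whereas ours concerns the population itself. Retention under particular training rules is analyzed in [10, 22, 7]. These works do not characterize what can be achieved over all finite-sample algorithms.

**Littlestone dimension.** Finite Littlestone dimension characterizes online learning [14], approximately private learning [1, 5], and a form of agnostic list replicability [3]. We borrow two tools from this literature. Our ranks are a variant of the irreducibility of Ghazi, Golowich, Kumar and Manurangsi [9]. Our reduction to order-based learners is the Ramsey argument of Alon, Livni, Malliaris and Moran [1]. Privacy and replicability are inequalities that tolerate small errors. A potential is an identity, and obtaining one requires different constructions. One of ours uses randomized debiasing in the style of Rhee and Glynn [18] and of Bernoulli factories [13, 12].

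## 2 Setting

Let $\mathcal X$ be a set, let $\mathcal Y=\{\pm1\}$, and let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ be nonempty. To avoid questions of measurability, distributions on $\mathcal X\times\mathcal Y$ have countable support. Write $\mathrm{acc}_D(h)=\Pr_{(x,y)\sim D}[h(x)=y]$.

The *Littlestone dimension* $\mathrm{Ldim}(\mathcal H)$ is the largest depth of a complete binary tree, with internal nodes labeled by points and outgoing edges labeled $\pm1$, such that every root-to-leaf path agrees with some $h\in\mathcal H$. It is infinite if there is no largest depth, and $\mathrm{Ldim}(\emptyset)=-1$. It is finite for finite classes and for affine subspaces of $\mathbb R^m$. It is infinite for any class containing the thresholds on a line.

**Learners.** A *learner* $\mathcal A$ draws a sample size $N$ from a fixed law with $\mathbb E N<\infty$, receives $S\sim D^N$, and returns a classifier $h$. It is a *fixed-sample* learner if $N$ is constant. It may be randomized and may return classifiers outside $\mathcal H$. It does not see group memberships. We use two levels of quality:

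- An **$\varepsilon$-learner** has $\mathbb E\,\mathrm{acc}_D(h)\ge\sup_{h'\in\mathcal H}\mathrm{acc}_D(h')-\varepsilon$ for every $D$.
- A **weak learner** has, for some $\eta>0$, expected accuracy at least $\frac12+\eta$ on every $D$ that some member of $\mathcal H$ classifies perfectly.

Let $\mathcal A(S)(x)\in[-1,1]$ be the mean of $h(x)$ given $S$. Every $[-1,1]$-valued rule arises this way, by comparing its value to a uniform random number in $[-1,1]$. Define the *mean prediction* and the *signal* by

$$m_D(x)=\mathbb E\,\mathcal A(S)(x),\qquad \mu_D(x)=D(x,+1)-D(x,-1).$$

With $\langle\mu,h\rangle=\sum_x\mu(x)h(x)$, we have $\mathrm{acc}_D(h)=\frac12+\frac12\langle\mu_D,h\rangle$.

**Population structure.** A *population* is a tuple of group distributions $D_1,\dots,D_K$, with signals $\mu_1,\dots,\mu_K$. A *state* is a point $p$ of the simplex. In state $p$ the learner trains on $D_p=\sum_kp_kD_k$. The *evolutionary prediction game* [19] assigns each group its expected accuracy:

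$$F_k(p)=\tfrac12+\tfrac12\langle\mu_k,m_{D_p}\rangle. \tag{1}$$

**Dynamics and outcomes.** States follow the replicator equation $\dot p_k=p_k\,(F_k(p)-p\cdot F(p))$. A rest point is *stable* if it is asymptotically stable. It exhibits *coexistence* if at least two groups have positive share. The game has *potential* $f$ if $F=\nabla f$. In that case $\frac{d}{dt}f=\sum_kp_k(F_k-p\cdot F)^2$, so $f$ strictly increases away from rest points.

## 3 Evolutionary Prediction Games With Finite Data

Adding the same function to every fitness leaves the replicator equation unchanged. Multiplying all fitnesses by a positive constant only rescales time. This suggests the following definition, in which the $C^1$ norm bounds values and first derivatives along the simplex.

**Definition 1 (Universal learner).** A learner is *universal* if for every $K$, every $B\in\mathbb R^{K\times K}$ and every $\delta>0$, there are a population, a constant $c>0$ and a scalar function $F_0$ such that

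$$\left\|\frac{F(p)-F_0(p)\mathbf 1}{c}-Bp\right\|_{C^1}\le\delta .$$

Our main result is the following characterization.

**Theorem 1.** *For every class $\mathcal H$, the following are equivalent.*

1. ***Online learnability:*** *$\mathrm{Ldim}(\mathcal H)<\infty$.*
2. ***Convergence:*** *For every $\varepsilon>0$, there is a fixed-sample $\varepsilon$-learner under which every trajectory of every population converges.*
3. ***Competitive exclusion:*** *For every $\varepsilon>0$, there is an $\varepsilon$-learner under which no population has stable coexistence.*
4. ***Non-universality:*** *Some fixed-sample weak learner is not universal.*

*Proof.* Theorem 2 gives $1\Rightarrow2$ and $1\Rightarrow3$. An $\varepsilon$-learner with $\varepsilon<\frac12$ is weak, and a universal learner has non-convergent trajectories by Proposition 1, so $2\Rightarrow4$. Theorem 3 gives $4\Rightarrow1$, and Theorem 4 gives $3\Rightarrow1$. ∎

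## 4 Competitive Exclusion Without an Oracle

Closeness to the oracle does not by itself transfer the oracle's guarantees. Where the oracle is nearly indifferent between groups, an arbitrarily small bias decides the long run. We therefore construct learners whose games have the required structure exactly.

**Theorem 2.** *For every $d\ge0$ and $\varepsilon\in(0,1)$ there is $n(d,\varepsilon)$ such that the following hold whenever $\mathrm{Ldim}(\mathcal H)=d$.*

1. ***Convergence:*** *There is a fixed-sample $\varepsilon$-learner with $N\le n(d,\varepsilon)$ whose game has a polynomial potential for every population. Every trajectory converges to a rest point.*
2. ***Competitive exclusion:*** *There is an $\varepsilon$-learner with $\mathbb EN\le n(d,\varepsilon)$ whose game has a convex potential for every population. The potential is within $\varepsilon$ of the overall accuracy $p\cdot F(p)$, and every stable state consists of a single group.*

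**Proof sketch.** By (1), it suffices to arrange that $m_D=\nabla\Phi(\mu_D)$ for one function $\Phi$, a smoothed version of $\sup_h\langle\mu,h\rangle$. The usual choice $\frac1\beta\log\sum_he^{\beta\langle\mu,h\rangle}$ diverges on infinite classes.

We enlarge $\mathcal H$, give each hypothesis a rank between $0$ and $d$, and add a small bonus for rank. A hypothesis with nearly maximal score must then correlate with the signal strictly better than every hypothesis of higher rank. This advantage lets us "draw" counterexamples that identify it from a *signed* distribution which depends only on $\mu$. The result is a family of weights that is absolutely summable over the whole class and equals $1$ on all near-maximizers.

The weighted soft maximum is finite. It can be approximated, together with its gradient, by a polynomial in $\mu$. The gradient of a polynomial has an unbiased estimator from a fixed sample, which gives item 1. For item 2 we use a smooth convex maximum and remove the bias of its empirical gradient by randomizing the sample size. The full proof is in Appendices A.1–A.3.

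**Extensions.** The potential increases under every dynamics that is positively correlated with fitness [20, Lemma 7.1.1]. Group-specific outside options, which replace $F_k$ by $F_k-b_k$, subtract a linear function from the potential. The convergence and exclusion guarantees are therefore unaffected by them.

**Interpretation.** One learner works for all populations. Its sample size does not depend on the number of groups, on their shares, or on how similar they are. On Littlestone classes, the departures from the oracle found in [19] can thus be removed by algorithm design.

## 5 Unavoidable Coexistence

### 5.1 Every Weak Learner Is Universal

**Theorem 3.** *If $\mathrm{Ldim}(\mathcal H)=\infty$, then every fixed-sample weak learner for $\mathcal H$ is universal. The population in Definition 1 can be chosen with finite supports, and so that a single $h\in\mathcal H$ has accuracy at least $1-\delta$ on every group.*

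**Proposition 1.** *Every universal learner has the following properties.*

1. ***Coexistence:*** *For every $K$, some population has a stable state that contains all $K$ groups and attracts every interior state.*
2. ***Perpetual turnover:*** *Some three-group population has no stable state, and none of its non-constant interior trajectories converges.*

The approximation in Definition 1 is in $C^1$, so every hyperbolic limit cycle of a matrix game is reproduced as well.

**Proof sketch.** Ramsey's theorem gives a long sequence of points on which the learner uses only the order of its examples. Call an example *noise* if its label is a fair coin. Moving noise from one place to another changes the accuracy of no classifier.

We show that the learner must nevertheless react to such moves. A derivative of its mean prediction, of some fixed order, jumps wherever the noise density jumps within a suitable interval. If there were no such order, its prediction at a point would depend only on the total signal to the left of that point. It could then not distinguish the two sides of a balanced threshold.

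Each group can therefore leave its own mark on the classifier through the placement of its noise. A second, smaller perturbation makes the accuracy of group $k$ respond to the mark of group $l$ with any desired coefficient $B_{kl}$. The full proofs are in Appendices A.4–A.7.

**Interpretation.** The theorem assumes nothing about the loss, the optimizer or the architecture. For example, exact empirical risk minimization over thresholds, with any tie-breaking, has expected error at most $2/(n+1)$ on noiseless threshold data. So does the nearest-neighbor rule on the line. Indeed, among $n+1$ points, only the two next to the threshold can be misclassified when left out. Both algorithms are therefore universal at every sample size $n\ge4$.

### 5.2 Random Sample Sizes Do Not Restore Exclusion

The exclusion guarantee of Theorem 2 uses a random sample size. The matching impossibility result allows the same freedom.

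**Theorem 4.** *If $\mathrm{Ldim}(\mathcal H)=\infty$ and $\varepsilon<\frac14$, then every $\varepsilon$-learner has a two-group population with a stable coexistence state that attracts every interior state.*

The proof, in Appendix A.8, gradually erases the data around a threshold. To first order, erasing a positive and a negative example that are adjacent is the same as removing noise.

## 6 Discussion

The VC dimension determines whether samples can match the *accuracy* of the oracle. Theorem 1 shows that the Littlestone dimension determines whether samples can match its *evolutionary guarantees*. By [1, 5], these are also exactly the classes that can be learned with approximate differential privacy. For halfspaces and richer classes, a convergence guarantee for fixed-sample retraining must restrict the population or use something more, such as memory or group labels.

The results have limits. The learners of Theorem 2 are improper, and we make no claim about their efficiency. The populations of Theorems 3 and 4 are tailored to the learner, and the constant $c$ may be very small, so their dynamics may be slow. Finally, on Littlestone classes we obtain convergence with a fixed sample size, but exclusion only with a finite expected one. We do not know whether a fixed sample size always suffices for exclusion.

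## A Deferred Proofs

### A.1 Ranks, Names and Weights

In A.1–A.3, $d=\mathrm{Ldim}(\mathcal H)<\infty$ and $\gamma=\varepsilon/(d+2)$. Constants $C$, and those hidden in $O(\cdot)$, depend only on $d$ and $\varepsilon$. Signals range over $\mathcal B=\{\mu\in\ell_1(\mathcal X):\|\mu\|_1<2\}$. We write $\partial_x$ for the derivative with respect to $\mu(x)$, and $\nabla\Phi(\mu)$ for the function $x\mapsto\partial_x\Phi(\mu)$.

For nonempty $V\subseteq\mathcal H$, let $\sigma_V(x)$ be the label $y$ that maximizes $\mathrm{Ldim}\{h\in V:h(x)=y\}$, with ties going to $+1$. This is Littlestone's standard optimal predictor [14]. It satisfies

$$y\ne\sigma_V(x)\ \Longrightarrow\ \mathrm{Ldim}\{h\in V:h(x)=y\}<\mathrm{Ldim}(V), \tag{2}$$

since otherwise two trees of depth $\mathrm{Ldim}(V)$ could be joined under the root $x$.

For $g:\mathcal X\to\mathcal Y$ and $A\subseteq\mathcal X$, let $\mathcal H[g,A]$ be the set of $h\in\mathcal H$ that agree with $g$ on $A$.

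**Definition A.1 (Rank).** For $0\le r\le d$, let

$$\mathcal G_r=\{g:\mathcal X\to\mathcal Y\ :\ \mathrm{Ldim}\,\mathcal H[g,A]\ge r\text{ whenever }|A|\le2^{d-r}\}.$$

Let $\mathcal G=\bigcup_r\mathcal G_r$. The *rank* of $g\in\mathcal G$ is the largest $r$ with $g\in\mathcal G_r$. Note that $\mathcal H\subseteq\mathcal G_0$.

**Definition A.2 (Contender).** Let $s_g(\mu)=\langle\mu,g\rangle+2\gamma\,\mathrm{rank}(g)$ and $s^*(\mu)=\sup_{g\in\mathcal G}s_g(\mu)$. Call $g\in\mathcal G$ a *contender* at $\mu$ if $s_g(\mu)>s^*(\mu)-\gamma$.

The functions $s_g$ and $s^*$ are $1$-Lipschitz and take values in $[-2,4]$. In particular, being a contender is an open condition on $\mu$.

**Lemma A.1.**

(a) *If $g$ is a contender at $\mu$ and $\sigma\in\mathcal G$ has larger rank, then $\langle\mu,g-\sigma\rangle>\gamma$.*

(b) *Suppose that for every $D$, the function $m_D$ is uniformly within $3\gamma$ of a convex combination of contenders at $\mu_D$. Then the learner is an $\varepsilon$-learner.*

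*Proof.* (a) We have $s_g>s_\sigma-\gamma$, and the bonus of $\sigma$ exceeds that of $g$ by at least $2\gamma$.

(b) Every contender satisfies $\langle\mu_D,g\rangle\ge\sup_{h\in\mathcal H}\langle\mu_D,h\rangle-(2d+1)\gamma$. So $\langle\mu_D,m_D\rangle$ is at most $(2d+4)\gamma=2\varepsilon$ below this supremum. ∎

**Naming a hypothesis.** For every $j$ and every $\sigma\notin\mathcal G_j$, fix an ordered *witness* set $W(\sigma,j)$ of size at most $2^{d-j}$ with $\mathrm{Ldim}\,\mathcal H[\sigma,W(\sigma,j)]<j$.

Given $g\in\mathcal G$ of rank $r$, run the following procedure from $A=\emptyset$. While $j=\mathrm{Ldim}\,\mathcal H[g,A]$ exceeds $r$, form the *guess* $\sigma=\sigma_{\mathcal H[g,A]}$ and take one of two steps:

- **Query.** If $\sigma\notin\mathcal G_j$, add $W(\sigma,j)$ to $A$.
- **Counterexample.** If $\sigma\in\mathcal G_j$, choose any $x$ with $g(x)\ne\sigma(x)$ and add it to $A$.

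In a counterexample step, $\sigma$ has larger rank than $g$, so such an $x$ exists. A *name* of $g$ is the sequence $(x_1,\dots,x_l)$ of counterexamples in a complete run, which may be empty. Together with $g$, a name determines the run, and hence the guesses $\sigma_1,\dots,\sigma_l$ made at its counterexample steps.

**Lemma A.2.** *Every run has at most $d$ steps. Each sequence is a name of at most $L=(d+1)2^{2^d}$ members of $\mathcal G$.*

*Proof.* Every step lowers $j$. If a point with $g(x)\ne\sigma(x)$ is added, this follows from (2). Otherwise the step is a query on which $g$ agrees with $\sigma$, and it follows from the choice of the witness.

The final set therefore has size $|A|\le\sum_{j=r+1}^d2^{d-j}=2^{d-r}-1$. Since $g\in\mathcal G_r$, for every $x$ we have

$$\mathrm{Ldim}\,\mathcal H[g,A\cup\{x\}]\ \ge\ r\ \ge\ \mathrm{Ldim}\,\mathcal H[g,A].$$

By (2), $g=\sigma_{\mathcal H[g,A]}$.

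The run can be replayed from the name, the rank $r$, and the labels of the fewer than $2^d$ queried points, because the label of $x_i$ is $-\sigma_i(x_i)$. These data therefore determine $g$. ∎

**Weights.** For $q\in C^1[-4,4]$ define

$$w^q_g(\mu)=\sum_{\text{names }(x_1,\dots,x_l)\text{ of }g}\ \prod_{i=1}^l\mu(x_i)\,(g-\sigma_i)(x_i)\;q\big(\langle\mu,g-\sigma_i\rangle\big). \tag{3}$$

Fix $q_0\in C^1[-4,4]$ with $q_0(t)=1/t$ for $t\ge\gamma$, and write $w_g=w_g^{q_0}$.

**Lemma A.3.** *The following hold uniformly over $\mu\in\mathcal B$, $x\in\mathcal X$, and classes of dimension $d$.*

(a) *$\sum_g(|w_g|+|\partial_xw_g|)\le C$.*

(b) *$\sum_g(|w^q_g-w_g|+|\partial_xw^q_g-\partial_xw_g|)\to0$ as $q\to q_0$ in $C^1$.*

(c) *If $g$ is a contender at $\mu$, then $w_g(\mu)=1$ and $\nabla w_g(\mu)=0$.*

*In particular, there are at most $C$ contenders at $\mu$, and $s^*(\mu)$ is attained.*

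*Proof.* Group the terms by their sequence $(x_1,\dots,x_l)$. Each sequence occurs for at most $L$ functions $g$, and $\sum_{x_1,\dots,x_l}\prod_i|\mu(x_i)|\le2^l$. Hence

$$\sum_g|w_g|\le L\sum_{l\le d}(4\|q_0\|_\infty)^l .$$

Applying $\partial_x$ to a product in (3) gives $2l$ terms. In each, either one factor $\mu(x_i)$ is replaced by $\mathbf 1\{x_i=x\}$, or one factor $q_0(\cdot)$ is replaced by $q_0'(\cdot)(g-\sigma_i)(x)$. The same estimate applies to these terms, and it justifies differentiating term by term. This proves (a). For (b), replace the factors $q$ by $q_0$ one at a time and use the same estimates.

For (c), view the names of $g$ as the leaves of a tree of depth at most $d$. An internal node with guess $\sigma$ has one child for each $x$ with $g(x)\ne\sigma(x)$. By Lemma A.1(a), the factors that (3) attaches to these children sum to

$$\langle\mu,g-\sigma\rangle\;q_0(\langle\mu,g-\sigma\rangle)=1.$$

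All sums converge absolutely, so induction from the leaves gives $w_g(\mu)=1$. The same holds in a neighborhood of $\mu$, so the gradient vanishes. ∎

### A.2 A Polynomial Potential

Call $\Phi$ a *polynomial of complexity $J$* if

$$\Phi(\mu)=\sum_{j=0}^J\ \sum_{x_1,\dots,x_j}\kappa_j(x_1,\dots,x_j)\,\mu(x_1)\cdots\mu(x_j),\qquad\sup|\kappa_j|\le J.$$

The kernels $\kappa_j$ may be taken symmetric. Sums and products of polynomials of bounded complexity have bounded complexity.

**Lemma A.4.** *There is a polynomial $\Phi$ of complexity $J=J(d,\varepsilon)$ such that, for every $\mu\in\mathcal B$, the function $\nabla\Phi(\mu)$ is uniformly within $\gamma$ of a convex combination of contenders at $\mu$.*

*Proof.* For $\beta\ge1$, let $Z(\mu)=\sum_gw_g(\mu)e^{\beta s_g(\mu)}$. Let $\mathcal C$ be the set of contenders at $\mu$. By Lemma A.3(a) and (c),

$$Z=\sum_{g\in\mathcal C}e^{\beta s_g}+O\big(e^{\beta(s^*-\gamma)}\big),\qquad\frac{\partial_xZ}{\beta}=\sum_{g\in\mathcal C}e^{\beta s_g}g(x)+O\big(e^{\beta(s^*-\gamma)}\big),$$

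with constants independent of $\beta$. Also $\sum_{g\in\mathcal C}e^{\beta s_g}\ge e^{\beta s^*}$. For a large enough $\beta=\beta(d,\varepsilon)$, it follows that $Z\in[\frac12e^{-2\beta},Ce^{4\beta}]$, and that $\nabla(\frac1\beta\log Z)$ is uniformly within $\gamma/2$ of

$$\sum_{g\in\mathcal C}e^{\beta s_g}g\Big/\sum_{g\in\mathcal C}e^{\beta s_g}.$$

By the Weierstrass theorem, choose univariate polynomials $q,E,\ell$ that approximate $q_0$, $e^{\beta t}$ and $\frac1\beta\log t$ in $C^1$. The first two approximations are on $[-4,4]$, and the third is on $[\frac14e^{-2\beta},2Ce^{4\beta}]$. Set

$$\tilde Z(\mu)=\sum_gw^q_g(\mu)\,E(s_g(\mu)),\qquad\Phi=\ell(\tilde Z).$$

By Lemma A.3(a) and (b), the approximations can be chosen, depending only on $d$ and $\varepsilon$, so that $\nabla\Phi$ is uniformly within $\gamma/2$ of $\nabla(\frac1\beta\log Z)$.

It remains to bound the complexity of $\tilde Z$. The term belonging to $g$ and a name $(x_1,\dots,x_l)$ is $\mu(x_1)\cdots\mu(x_l)$ times a polynomial in the linear forms $\langle\mu,g\rangle$ and $\langle\mu,g-\sigma_i\rangle$. This second factor has bounded complexity. By Lemma A.2, at most $L$ terms share a given sequence $(x_1,\dots,x_l)$. So all kernels of $\tilde Z$ are bounded in terms of $d$ and $\varepsilon$. ∎

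**Proof of Theorem 2, item 1.** Take $\Phi$ from Lemma A.4, with symmetric kernels, and let $n\ge J^5/\gamma$. For a sample $S=((x_i,y_i))_{i\le n}$ define

$$T(S)(x)=\sum_{j=0}^{J-1}(j+1)\operatorname*{avg}_{i_1,\dots,i_j\text{ distinct}}\kappa_{j+1}(x,x_{i_1},\dots,x_{i_j})\,y_{i_1}\cdots y_{i_j}.$$

By independence, $\mathbb E\,T(S)(x)=\partial_x\Phi(\mu_D)$.

Averaging over all index tuples instead would give $\partial_x\Phi(\mu_S)$, where $\mu_S$ is the signal of the empirical distribution. This quantity has absolute value at most $1+\gamma$. At most a fraction $J^2/(2n)$ of the tuples repeat an index, so

$$|T(S)(x)|\le1+\gamma+J^5/n\le1+2\gamma.$$

Thus $\mathcal A(S)=T(S)/(1+2\gamma)$ defines a learner, with $m_D=\nabla\Phi(\mu_D)/(1+2\gamma)$. It is an $\varepsilon$-learner by Lemma A.1(b). By (1), its game is the gradient of the polynomial

$$f(p)=\frac12\sum_kp_k+\frac{\Phi(\sum_kp_k\mu_k)}{2(1+2\gamma)}.$$

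In the coordinates $z_k=\sqrt{p_k}$, the replicator equation reads $\dot z_k=\frac12z_k(F_k-p\cdot F)$. This is the gradient flow of $\frac14f(z_1^2,\dots,z_K^2)$ on the unit sphere. By Łojasiewicz's theorem [15], every gradient trajectory of a real-analytic function on a compact analytic Riemannian manifold converges to a critical point. ∎

### A.3 A Convex Potential

**Lemma A.5.** *There is a convex $C^5$ function $\Psi$ on $\mathcal B$ with the following properties.*

- *It satisfies $s^*\le\Psi\le s^*+\gamma/2$.*
- *Its gradient $\nabla\Psi(\mu)$ is a convex combination of contenders at $\mu$.*
- *Its derivatives of orders one to five have norm at most $C$ as multilinear forms on $\ell_1$.*

*Proof.* The function $\chi(z)=\max\{0,1+2z/\gamma\}^6$ is convex and $C^5$. Let $\Psi(\mu)$ be the solution $t$ of

$$\sum_{g\in\mathcal G}\chi(s_g(\mu)-t)=1. \tag{4}$$

For $t<s^*$ the sum exceeds $1$. For $t\ge s^*$ only contenders contribute, and the sum is continuous and strictly decreasing while positive. It is at least $1$ at $t=s^*$ and vanishes at $t=s^*+\gamma/2$. So the solution is unique and lies in the stated range. The epigraph of $\Psi$ is the set where the sum in (4) is at most $1$, which is convex.

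Suppose $\|\mu'-\mu\|_1<\gamma/4$ and $g$ is not a contender at $\mu$. Then $s_g(\mu')\le s^*(\mu')-\gamma/2$, so $g$ does not contribute at $\mu'$. Near $\mu$, equation (4) therefore involves a fixed set of at most $C$ affine functions.

At the solution, all arguments of $\chi$ are nonpositive, so the first five derivatives of $\chi$ are bounded there. Some term is at least $1/C$, so $\sum_g\chi'(s_g-\Psi)$ is bounded below. The implicit function theorem now gives the smoothness and the derivative bounds, together with

$$\nabla\Psi=\sum_g\chi'(s_g-\Psi)\,g\Big/\sum_g\chi'(s_g-\Psi).\qquad∎$$

**Lemma A.6.** *There is a learner with $\mathbb EN\le C$ and $m_D=(1-\gamma)\nabla\Psi(\mu_D)$ for every $D$.*

*Proof.* Fix $x$ and let $\varphi=\partial_x\Psi$. Then $|\varphi|\le1$, and $\varphi$ has four bounded derivatives, uniformly in $x$. For an example $z=(x',y')$ let $e_z=y'\delta_{x'}\in\ell_1$, and define

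$$\Gamma(D)=\sum_zD(z)\,\varphi''(\mu_D)[e_z-\mu_D,\,e_z-\mu_D].$$

The function $\Gamma$ and its first two derivatives in $D$ are bounded.

Let $S$ be a sample of size $n\ge2$ with empirical distribution $D_S$, and let $S^{-i}$ omit its $i$-th example $z_i$. The differences $D_{S^{-i}}-D_S=(D_S-\delta_{z_i})/(n-1)$ have norm $O(1/n)$ and average to zero over $i$. By Taylor's theorem, for every $S$,

$$\operatorname*{avg}_i\varphi(\mu_{S^{-i}})=\varphi(\mu_S)+\frac{\Gamma(D_S)}{2(n-1)^2}+O(n^{-3}),\qquad\operatorname*{avg}_i\Gamma(D_{S^{-i}})=\Gamma(D_S)+O(n^{-2}).$$

Define

$$T_n(S)=\varphi(\mu_S)-\frac{\Gamma(D_S)}{2n},\qquad R_n(S)=T_n(S)-\operatorname*{avg}_iT_{n-1}(S^{-i}).$$

Then

$$R_n(S)=\frac{\Gamma(D_S)}2\left(\frac1{n-1}-\frac1n-\frac1{(n-1)^2}\right)+O(n^{-3}).$$

The bracket equals $-1/(n(n-1)^2)$. So $|R_n(S)|\le C_0n^{-3}$ for all $S$ and $x$, with $C_0=C_0(d,\varepsilon)>0$.

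Under $S\sim D^n$ we have $\mathbb ER_n=\mathbb ET_n-\mathbb ET_{n-1}$. Since $D$ has countable support, $\mu_S\to\mu_D$ in $\ell_1$ almost surely, so $\mathbb ET_n\to\varphi(\mu_D)$. Hence, for every $n_0\ge1$,

$$\varphi(\mu_D)=\mathbb ET_{n_0}+\sum_{n>n_0}\mathbb ER_n. \tag{5}$$

Let $\Pr[N=n]=C_0n^{-3}$ for $n>n_0$, and put the remaining probability on $n_0$. We have $|T_n|\le1+O(1/n)$. We may therefore choose $n_0=n_0(d,\varepsilon)$ so that $(1-\gamma)|T_{n_0}|\le\Pr[N=n_0]$ always. Define

$$\mathcal A(S)(x)=\frac{1-\gamma}{\Pr[N=n]}\cdot\begin{cases}T_{n_0}(S)&\text{if }|S|=n=n_0,\\ R_n(S)&\text{if }|S|=n>n_0.\end{cases}$$

These values lie in $[-1,1]$. Their mean is $(1-\gamma)\varphi(\mu_D)$ by (5), and $\mathbb EN\le n_0+C_0/n_0$. ∎

**Proof of Theorem 2, item 2.** The learner of Lemma A.6 is an $\varepsilon$-learner by Lemma A.1(b). Its game is the gradient of the convex function

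$$f(p)=\frac12\sum_kp_k+\frac{1-\gamma}2\,\Psi\Big(\sum_kp_k\mu_k\Big).$$

Both $\Psi(\mu)$ and $\langle\mu,\nabla\Psi(\mu)\rangle$ lie in $[s^*-(2d+1)\gamma,\ s^*+\gamma/2]$. Hence $|f(p)-p\cdot F(p)|\le\varepsilon$.

Let $p^*$ be a rest point with at least two groups. These groups have equal fitness, so by convexity $p^*$ minimizes $f$ on the face that they span. This face is invariant. Along any non-constant trajectory in it, $f$ strictly increases from a value of at least $f(p^*)$. So no other point of the face is attracted to $p^*$, and $p^*$ is not stable. ∎

### A.4 Reduction to Order-Based Learners

From now on $\mathrm{Ldim}(\mathcal H)=\infty$. We use two classical facts.

- **Shelah–Hodges** (see [1, Theorem 3]). If $\mathrm{Ldim}(\mathcal H)\ge2^M$, there are $x_1,\dots,x_M\in\mathcal X$ and $h_1,\dots,h_M\in\mathcal H$ with $h_i(x_l)=+1$ if and only if $i\le l$. We call such a sequence of points a *ladder*. Subsequences of ladders are ladders.
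- **Ramsey.** Fix $n$, $M$ and a finite number of colors. Every coloring of the $n$-subsets of a large enough finite set is constant on the $n$-subsets of some $M$-element subset.

A *step distribution* is a distribution on $[0,2]\times\mathcal Y$ whose two densities $D(u,\pm1)$ are step functions with finitely many pieces. It is *interior* if both densities are positive everywhere. Its signal is $\mu_D(u)=D(u,+1)-D(u,-1)$, and $\langle\cdot,\cdot\rangle$ now denotes integration over $[0,2]$. Let $\theta(u)=\operatorname{sign}(u-\frac12)$, and let $D^\circ$ be uniform on $[0,1]$ with label $\theta(u)$.

Given a sample $S$ and a test point $u$, all at distinct positions, let $\mathrm{word}(S,u)$ list the labels from left to right, with a marker at the place of $u$. A *table* $\pi$ assigns a number in $[-1,1]$ to every word. Together with the law of $N$, it defines a mean prediction

$$m_D(u)=\mathbb E\,\pi(\mathrm{word}(S,u)) \tag{6}$$

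on step distributions, and hence a game through (1).

**Lemma A.7 (Transfer).** *For every learner $\mathcal A$ there are a table $\pi$ and a sequence of maps $\iota_j:[0,2]\to\mathcal X$ with finite ranges such that the following hold.*

(a) *For each $j$, some $h\in\mathcal H$ satisfies $h\circ\iota_j=\theta$ almost everywhere.*

(b) *For all step distributions $D_1,\dots,D_K$, the game of $\mathcal A$ on their images under $\iota_j$ converges in $C^1$ to the game of $\pi$.*

(c) *If $\mathcal A$ is weak, then (6) satisfies $\langle\mu_{D^\circ},m_{D^\circ}\rangle>0$. If $\mathcal A$ is an $\varepsilon$-learner, then (6) satisfies $\langle\mu_D,m_D\rangle\ge\langle\mu_D,\theta\rangle-2\varepsilon$ for every step distribution $D$.*

*Proof.* Averaging $\mathcal A(S)$ over all orderings of $S$ changes no game, so assume that $\mathcal A$ is symmetric.

Fix $j$ and take a very long ladder. An $(n+1)$-subset of the ladder, together with a word with $n$ labels, specifies a sample $S$ and a test point $x$. Color the subset by the list of values $\mathcal A(S)(x)$ over all such words, rounded to multiples of $1/j$. Apply Ramsey's theorem for $n=0,\dots,j$ in turn. This gives a ladder of $4j$ points and a table $\pi_j$ such that

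$$|\mathcal A(S)(x)-\pi_j(\mathrm{word}(S,x))|\le1/j$$

whenever $|S|\le j$ and the points involved are distinct members of this ladder.

By a diagonal argument, pass to a subsequence along which $\pi_j$ converges on every word, and call the limit $\pi$. Let $\iota_j$ send the $l$-th of $4j$ equal subintervals of $[0,2]$ to the $l$-th ladder point. Then (a) holds.

For (b), expand

$$2F_k(p)-1=\sum_n\Pr[N=n]\sum_{k_1,\dots,k_n}p_{k_1}\cdots p_{k_n}\;\mathbb E[y\,\mathcal A(S)(x)].$$

Here $(x,y)$ is drawn from group $k$, and the $i$-th example is drawn from group $k_i$. For fixed $n$, the probability that two of these points share a subinterval tends to zero. So each expectation converges to its counterpart for $\pi$. The inner sum has $C^1$ norm $O(n+1)$ and $\mathbb EN<\infty$, so (b) follows by dominated convergence.

Part (c) follows from (a) and from (b) with $K=1$. ∎

In the remaining proofs, $m_D$ denotes (6).

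### A.5 From Noise Moves to Games

Let $\xi$ be a signed step measure of total mass zero, and let $\|\cdot\|$ be the $L^1$ norm. The derivative of $m_D$ in direction $\xi$ is

$$m'_D[\xi](u)=\sum_n\Pr[N=n]\sum_{i=1}^n\int\pi(\mathrm{word}(S,u))\;d\big(D^{i-1}\otimes\xi\otimes D^{n-i}\big)(S).$$

It satisfies

$$\|m'_D[\xi]\|_\infty\le\|\xi\|\,\mathbb EN,\qquad\|m'_D[\xi]-m'_{\tilde D}[\xi]\|_\infty\le\|\xi\|\,\mathbb E\big[N\min\{2,N\|D-\tilde D\|\}\big]. \tag{7}$$

The last expectation tends to zero with $\|D-\tilde D\|$, so $D\mapsto m_D$ is continuously differentiable. Call $\xi$ a *noise move* if it has the same density for both labels. Adding a noise move does not change the signal.

**Lemma A.8 (Realization).** *Let $D$ be interior, let $\xi_1,\dots,\xi_K$ be noise moves, and let $\nu_1,\dots,\nu_K$ be step functions with*

$$\langle\nu_k,m_D\rangle=0,\qquad\langle\nu_k,m'_D[\xi_l]\rangle=B_{kl}.$$

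*Then for every $\delta>0$ there is a finitely supported population on which $\mathcal A$ satisfies the inequality of Definition 1 for $B$. Moreover, some $h\in\mathcal H$ has accuracy at least $\mathrm{acc}_D(\theta)-\delta/2$ on each of its groups.*

*Proof.* Let $\zeta_k$ have density $\zeta_k(u,y)=y\,\nu_k(u)/2$. It has total mass zero and signal $\nu_k$. For small $t>0$,

$$D_k=D+t\,\xi_k+t^2\zeta_k$$

is a step distribution with signal $\mu_D+t^2\nu_k$. By (1), the game of $\pi$ is

$$F_k(p)=F_0(p)+\frac{t^3}2\,G_k(p),\qquad F_0(p)=\frac12+\frac12\langle\mu_D,m_{D_p}\rangle,\qquad G_k(p)=\frac{\langle\nu_k,m_{D_p}-m_D\rangle}t.$$

By (7), $G_k(p)\to(Bp)_k$ uniformly as $t\to0$. The derivative of $G_k$ in a unit tangent direction $v$ is

$$\Big\langle\nu_k,\ m'_{D_p}\Big[\sum_lv_l(\xi_l+t\zeta_l)\Big]\Big\rangle,$$

which tends uniformly to $(Bv)_k$.

Fix $t$ so small that $\|G-Bp\|_{C^1}\le\delta/2$ and $\mathrm{acc}_{D_k}(\theta)\ge\mathrm{acc}_D(\theta)-\delta/2$ for all $k$. Put $c=t^3/2$. Now apply Lemma A.7(a) and (b), with $j$ so large that the two games differ by at most $c\delta/2$ in $C^1$. ∎

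### A.6 Universality

**Lemma A.9.** *Suppose $N=n$ is constant and $\langle\mu_{D^\circ},m_{D^\circ}\rangle>0$. For every $K$, there are an interior $D$ arbitrarily close to $D^\circ$ and noise moves $\xi_1,\dots,\xi_K$ such that the continuous functions*

$$m_D,\ m'_D[\xi_1],\ \dots,\ m'_D[\xi_K]$$

*are linearly independent.*

*Proof.* **Step 1: moving the test point.** For a step distribution $D$, let $\rho_0(u)=D(u,+1)+D(u,-1)$ and $\rho_1(u)=\mu_D(u)$. For a string $a\in\{0,1\}^l$, define the iterated integral [6]

$$I_a(s,t)=\int_{s<u_1<\dots<u_l<t}\rho_{a_1}(u_1)\cdots\rho_{a_l}(u_l)\,du,$$

which is $1$ for the empty string. An *expression* $M$ is a formal linear combination of pairs of strings $(a|b)$. Its value $M(D,u)$ is obtained by substituting $I_a(0,u)\,I_b(u,2)$ for $(a|b)$.

This value is continuous in $u$. It is a polynomial in $u$ on every interval where the densities are constant. It is also a polynomial in the parameters of any finite-dimensional affine family of distributions.

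The probability of a word is $n!$ times a product of two iterated integrals of the label densities $(\rho_0\pm\rho_1)/2$. Hence $m_D(u)=M_0(D,u)$ for an expression $M_0$ whose pairs have total length $n$.

For $i\in\{0,1\}$, define a linear operator $\mathsf L_i$ on expressions by

$$\mathsf L_i(a|b)=\mathbf 1\{a\text{ ends with }i\}\,(a^-|b)-\mathbf 1\{b\text{ starts with }i\}\,(a|b^-),$$

where $a^-$ omits the last letter of $a$ and $b^-$ omits the first letter of $b$. Away from the jumps of the densities,

$$\frac d{du}M=\rho_0\cdot\mathsf L_0M+\rho_1\cdot\mathsf L_1M. \tag{8}$$

Put $M_j=\mathsf L_1^jM_0$, so that $M_{n+1}=0$.

**Step 2: some $\mathsf L_0M_j$ takes a nonzero value.** Suppose not. Then $\frac d{du}M_j=\rho_1M_{j+1}$ for all $j$. Take $D=D^\circ$ and let $\Lambda(u)=\int_0^u\rho_1$. By downward induction on $j$, each $M_j(D^\circ,\cdot)$ is a polynomial in $\Lambda$. In particular, $m_{D^\circ}=Q(\Lambda)$ for a polynomial $Q$. Since $\Lambda(0)=\Lambda(2)=0$,

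$$\langle\mu_{D^\circ},m_{D^\circ}\rangle=\int_0^2Q(\Lambda(u))\,\Lambda'(u)\,du=0,$$

which contradicts the hypothesis. Let $j$ be the least index such that $\mathsf L_0M_j(\tilde D,u_0)\ne0$ for some step distribution $\tilde D$ and some point $u_0$.

**Step 3: choosing $D$.** Let $U$ have uniform position on $[0,2]$ and an independent label that equals $+1$ with probability $2/3$. Consider

$$D=(1-\alpha-\alpha')D^\circ+\alpha\tilde D+\alpha'U.$$

The value $\mathsf L_0M_j(D,u_0)$ is a polynomial in $(\alpha,\alpha')$ that is nonzero at $(1,0)$. On each of finitely many pieces of $[0,2]$, the value of $\rho_1$ is an affine function of $(\alpha,\alpha')$ that is nonzero at $(0,1)$. So there are arbitrarily small $\alpha,\alpha'>0$ at which none of these polynomials vanishes.

The resulting $D$ is interior. By continuity, there is an open interval $\mathcal I$ on which $\rho_0$ and $\rho_1\ne0$ are constant and $\mathsf L_0M_j(D,\cdot)$ has no zero.

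**Step 4: jumps.** Let $\xi$ be a noise move with marginal density $\bar\xi$. For small $|t|$, the step distribution $D+t\xi$ has marginal $\rho_0+t\bar\xi$ and signal $\rho_1$. By (8) and the minimality of $j$, on $\mathcal I$ and away from the jumps of $\xi$,

$$\frac{d^{j+1}}{du^{j+1}}\,m_{D+t\xi}=\rho_1^{\,j}\Big[(\rho_0+t\bar\xi)\,\mathsf L_0M_j(D+t\xi,u)+\rho_1M_{j+1}(D+t\xi,u)\Big].$$

Both sides are polynomials in $t$. Comparing the coefficients of $t$ gives

$$\frac{d^{j+1}}{du^{j+1}}\,m'_D[\xi](u)=\rho_1^{\,j}\,\bar\xi(u)\,\mathsf L_0M_j(D,u)+(\text{a continuous function of }u\in\mathcal I).$$

Within $\mathcal I$, this derivative therefore jumps exactly where $\bar\xi$ does.

Choose distinct points $u_1,\dots,u_K\in\mathcal I$. Let $\xi_l$ be a nonzero noise move that is constant on each side of $u_l$. The $(j+1)$-st derivative of $m'_D[\xi_l]$ jumps at $u_l$ and at no other $u_k$, while $m_D$ is a polynomial on $\mathcal I$. So in any vanishing linear combination, the coefficient of each $m'_D[\xi_l]$ is zero. Finally, $m_D\ne0$ when $D$ is close to $D^\circ$, because then $\langle\mu_{D^\circ},m_D\rangle>0$. ∎

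**Proof of Theorem 3.** Take $\pi$ from Lemma A.7. By Lemma A.7(c), Lemma A.9 applies. Choose its $D$ so that $\mathrm{acc}_D(\theta)\ge1-\delta/2$. The linear map

$$\nu\mapsto\big(\langle\nu,m_D\rangle,\ \langle\nu,m'_D[\xi_1]\rangle,\ \dots,\ \langle\nu,m'_D[\xi_K]\rangle\big)$$

sends the step functions onto $\mathbb R^{K+1}$. Otherwise a nonzero continuous function would be orthogonal to all step functions. Choose $\nu_k$ with image $(0,B_{k1},\dots,B_{kK})$ and apply Lemma A.8. ∎

### A.7 Dynamics of Universal Learners

**Proof of Proposition 1.** Let $G=(F-F_0\mathbf 1)/c$. It has the same orbits as $F$. We use two matrices $B$ and take $\delta$ small.

For both matrices, $Bp$ has equal coordinates at the uniform state, and the symmetric part of $B$ is definite. By the implicit function theorem, there is an interior state $p^*$ at which all coordinates of $G$ are equal. Along interior trajectories,

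$$\frac d{dt}\sum_kp_k^*\log\frac{p^*_k}{p_k}=(p-p^*)\cdot\big(G(p)-G(p^*)\big). \tag{9}$$

For item 1, take $B=-I$. The right side of (9) is at most $-\frac12\|p-p^*\|_2^2$. So $p^*$ is stable and attracts the whole interior.

For item 2, take the unstable rock–paper–scissors game

$$B=\begin{pmatrix}\frac12&-1&1\\1&\frac12&-1\\-1&1&\frac12\end{pmatrix}.$$

Now the right side of (9) is at least $\frac14\|p-p^*\|_2^2$. So $p^*$ is the only interior rest point, and no other trajectory converges to it.

On the closed edge $p_3=0$ we have $(Bp)_2-(Bp)_1\ge\frac12$, and hence $G_2>G_1$. So the open edge contains no rest point. Also, $p_2/p_1$ increases near the first vertex, which therefore attracts no interior state. The other edges and vertices are treated in the same way, by cyclic symmetry of $B$. The limit of a convergent trajectory is a rest point, so both claims follow. ∎

### A.8 Coexistence for Random Sample Sizes

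**Proof of Theorem 4.** Take $\pi$ from Lemma A.7.

**Step 1: erasing the threshold.** For $\tau\in[\frac14,\frac12]$, let $D^\tau$ have

- density $1$ with label $-1$ on $[0,\tau]$,
- density $1$ with label $+1$ on $[1-\tau,1]$,
- density $\frac12-\tau$ for each label on $[1,2]$.

The *gap* $[\tau,1-\tau]$ has no mass, so $m_\tau:=m_{D^\tau}$ is constant on it.

Let $\theta_1=\theta\,\mathbf 1_{[1/4,3/4]}$ and $\theta_2=\theta\,\mathbf 1_{[0,1]}$. Since $\theta$ integrates to zero over the gap, Lemma A.7(c) gives

$$\langle\theta_2,m_\tau\rangle=\langle\mu_{D^\tau},m_\tau\rangle\ge2\tau-2\varepsilon>0.$$

By (7), the ratio $\psi(\tau)=\langle\theta_1,m_\tau\rangle/\langle\theta_2,m_\tau\rangle$ is Lipschitz. We have $\psi(\frac14)=0$. We also have $\psi(\frac12)>0$, because $\langle\theta_1,m_{1/2}\rangle\ge1-2\varepsilon-\frac12>0$.

Fix $\tau\in(\frac14,\frac12)$ at which $\psi'(\tau)$ exists and is nonzero. From now on, "the gap" refers to this $\tau$. For some $\lambda\ne0$, as $t\downarrow0$,

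$$\langle\theta_1-\psi(\tau)\theta_2,\ m_{\tau+t}\rangle=\lambda t+o(t).$$

Let $\nu$ equal $\theta_1-\psi(\tau)\theta_2$ outside the gap and zero on it. The removed part is a multiple of $\theta$ on the gap, so $\langle\nu,m_\tau\rangle=0$. The function $m_{\tau+t}$ is constant on $[\tau+t,1-\tau-t]$. On the remaining two pieces of the gap, each of length $t$, it differs from this constant by $O(t)$. The removed part therefore contributes $O(t^2)$, and

$$\langle\nu,m_{\tau+t}\rangle=\lambda t+o(t). \tag{10}$$

**Step 2: to first order, this is a noise move.** Let $\xi$ add unit mass to each label uniformly on the gap, and remove unit mass from each label uniformly on $[1,2]$. For small $t>0$, the distributions $D^{\tau+t}$ and $D^\tau+t\xi$ agree outside the gap. Both give mass $t$ to each label inside it.

Couple their samples so that all labels agree and all positions outside the gap agree. For a test point outside the gap, the two words then agree unless at least two examples fall in the gap. This has probability at most $\mathbb E\min\{1,(2tN)^2\}$, which is $o(t)$ because $\mathbb EN<\infty$. By (10),

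$$\langle\nu,m'_{D^\tau}[\xi]\rangle=\lambda\ne0.$$

**Step 3: two groups.** Take an interior $D$ close to $D^\tau$, and set

$$\tilde\nu=\nu-\frac{\langle\nu,m_D\rangle}{\langle\theta_2,m_D\rangle}\,\theta_2 .$$

Then $\langle\tilde\nu,m_D\rangle=0$. By (7), $\langle\tilde\nu,m'_D[\xi]\rangle\ne0$ if $D$ is close enough. Rescale $\tilde\nu$ so that this value is $1$.

Apply Lemma A.8 with $(\xi_1,\xi_2)=(\xi,-\xi)$ and $(\nu_1,\nu_2)=(-\tilde\nu,\tilde\nu)$. This gives a population for $\mathcal A$ in which $(F_1-F_2)/c$ is arbitrarily close in $C^1$ to $2(p_2-p_1)$. Hence $F_1-F_2$ is strictly decreasing in $p_1$ and vanishes at an interior state. That state is stable and attracts every interior state. ∎
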